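# A short proof of the (2 + o(1))·2ⁿ/n bound on the complexity of Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Policy Iteration (PI) looks for the sink of an Acyclic Unique Sink Orientation (AUSO) of the $n$-dimensional cube by repeatedly switching all the outgoing directions of the current vertex. The algorithm goes back to Howard's work on Markov Decision Processes (MDPs) [How60], and on AUSOs it may need $\Omega(\sqrt2^{\,n})$ steps [SS05]. Mansour & Singh [MS99] bounded its number of steps by $6\cdot\frac{2^n}{n}$. Hollanders, Gerencsér, Delvenne & Jungers [HGDJ14] lowered this to $(2+o(1))\cdot\frac{2^n}{n}$, which is to our knowledge still the best bound.

Our contribution is a simpler proof of the latter result. The existing proofs rest on a policy improvement theorem, an inductive construction of paths and a non-inclusion property of improvement sets. They then split the steps into small and large ones, and count the small ones with a binomial tail estimate. We use a single identity instead, obtained by counting sub-cubes according to their sink (Section 1). Its constant term shows that PI moves along a directed path, and its derivative at 1 gives the constant 2 (Section 2). The only outside result needed is the inequality of arithmetic and geometric means.

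The same argument gives a slightly smaller error term. It also applies to grids, where it yields the $k$-action bound of [HGDJ16] without the linear algebra used there (Section 3).

## 1 The complexity of Policy Iteration: the problem and one identity

This section recalls the setting of [HGDJ14] and proves the one property of AUSOs that we need.

### 1.1 Problem statement

**Definition 1** (AUSO)**.** A *sub-cube* of $\{0,1\}^n$ is obtained by declaring each of the $n$ directions to be fixed at 0, fixed at 1, or *free*. Given an orientation of the edges of the cube, a vertex of a sub-cube is a *sink* (resp. a *source*) of that sub-cube if it has no outgoing (resp. incoming) edge within it. The orientation is an *AUSO* if it has no directed cycle and every sub-cube has exactly one sink.

**Definition 2** (Improvement set)**.** The *improvement set* $T^\pi\subseteq\{1,\dots,n\}$ of a vertex $\pi$ consists of the directions of the edges that leave $\pi$.

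**Definition 3** (Policy Iteration)**.** PI starts at an arbitrary vertex $\pi_0$. As long as $T_i\triangleq T^{\pi_i}$ is non-empty, it performs a *step* to the vertex $\pi_{i+1}$ that differs from $\pi_i$ exactly in the entries of $T_i$.

**Problem 1.** Bound the number of steps of PI over all AUSOs of the $n$-cube and all starting vertices.

### 1.2 Main property

The following lemma is the cube case of the classical computation of the $h$-vector of a simple polytope [Kal88, WH88].

**Lemma 1** (Counting sub-cubes)**.** *Every AUSO of the $n$-cube satisfies the polynomial identity*

$$\sum_{\pi\in\{0,1\}^n} t^{\,n-|T^\pi|}=(1+t)^n. \tag{1}$$

*Proof.* Give each sub-cube with $d$ free directions the weight $(t-1)^d$. Every direction is fixed at 0, fixed at 1 or free, so the total weight is $(1+1+(t-1))^n$. Now group the sub-cubes by their unique sink. Those with sink $\pi$ are obtained from $\pi$ by freeing any subset of its $n-|T^\pi|$ incoming directions, so together they weigh $(1+(t-1))^{n-|T^\pi|}$. □

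Comparing the constant terms in (1) shows that an AUSO has exactly one source. Since the restriction of an AUSO to a sub-cube is again an AUSO, we recover the well-known fact that *every sub-cube has exactly one source*.

## 2 Proving the upper bound on PI complexity

**Theorem 1** (Theorem 1 in [HGDJ14])**.** *On any AUSO of the $n$-cube and from any starting vertex, Policy Iteration stops after at most $(2+o(1))\cdot\frac{2^n}{n}$ steps.*

*Proof.* Suppose that PI performs $s\ge1$ steps, visiting $\pi_0,\dots,\pi_s$.

*The iterates lie on a path.* Consider the sub-cube through $\pi_i$ with free directions $T_i$. It contains $\pi_{i+1}$, and its unique source is $\pi_i$. Starting from $\pi_{i+1}$, follow edges of this sub-cube backwards for as long as possible. By acyclicity the walk stops, and it can only stop at the source. Hence there is a directed path from $\pi_i$ to $\pi_{i+1}$. It has at least $|T_i|$ edges because its ends differ in $|T_i|$ entries. By acyclicity again, the concatenation of these paths never repeats a vertex. So the $\pi_i$ are distinct, PI terminates, and

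$$\sum_{i=0}^{s-1}|T_i|<2^n. \tag{2}$$

*Averaging over the iterates.* Let $t\ge1$. Using in turn (2), the inequality of arithmetic and geometric means, and (1), we obtain

$$s\cdot t^{\,n-2^n/s}\;\le\; s\cdot t^{\,n-\frac1s\sum_{i<s}|T_i|}\;\le\;\sum_{i=0}^{s-1}t^{\,n-|T_i|}\;\le\;(1+t)^n. \tag{3}$$

Let $C>0$ be any constant such that runs with $s\ge C\cdot\frac{2^n}{n}$ exist for infinitely many $n$. For these $n$, inequality (3) gives $\frac Cn\cdot\big(2\,t^{1-1/C}\big)^n\le(1+t)^n$. Taking $n$-th roots and letting $n\to\infty$ with $t$ fixed, we find

$$2\,t^{1-1/C}\le 1+t\qquad\text{for all } t\ge1.$$

The two sides agree at $t=1$, so their derivatives at that point satisfy $2\,(1-1/C)\le1$. Therefore $C\le2$, which is the claim. □

Inequality (2) is the "jumping" bound of Mansour & Singh, and our proof shares it with the earlier ones. They obtain it from an induction on the number of switches ([MS99, Lemma 6], [HGDJ16, Proposition 4]), which we do not need because any path from $\pi_i$ to $\pi_{i+1}$ is long enough.

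The proof in [HGDJ14] then uses non-inclusion to see that the sets $T_i$ are distinct, separates them at size $\frac n2-\sqrt{n\ln n}$, and applies Hoeffding's inequality to the small ones. Inequality (3) replaces these three steps. In particular, we never compare the improvement sets of two vertices.

Two other ideas are borrowed. Exponential weights are Chernoff's device [Che52], which also underlies Hoeffding's inequality; here they come directly from counting sub-cubes. Gärtner & Kaibel [GK07] already combined the $h$-vector with a count of skipped vertices in their analysis of the Random-Edge simplex algorithm.

## 3 The same argument gives more

Nothing in this section is needed for Theorem 1.

### 3.1 An explicit error term

Passing to the limit was only a convenience. Choosing a value of $t$ in (3) gives a bound in every dimension.

**Corollary 2.** *For every $n\ge1$, the number $s$ of steps of PI satisfies*

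$$s\le 2\cdot\frac{2^n}{n}\cdot\frac{1}{1-\sqrt{\frac{2\ln n}{n}}}.$$

*Proof.* The last denominator is positive since $2\ln n<n$. We may therefore assume that $s>2\cdot\frac{2^n}{n}$, and write $\frac{2^n}{s}=(1-\lambda)\frac n2$ with $0<\lambda<1$. With $t=e^{2\lambda}$, inequality (3) reads

$$s\cdot e^{\lambda(1+\lambda)n}\le 2^n\, e^{\lambda n}\,(\cosh\lambda)^n.$$

Comparing power series shows that $\cosh\lambda\le e^{\lambda^2/2}$. Hence $e^{\lambda^2n/2}\le\frac{2^n}{s}\le n$, so that $\lambda\le\sqrt{2\ln n/n}$. □

For comparison, the proof in [HGDJ14] yields, for large $n$, the same expression with $4\ln n$ in place of $2\ln n$ and an additional term $2^n/n^2$.

### 3.2 More than two actions

MDPs with $k\ge2$ actions per state are modeled by orientations of the *grid* $\{1,\dots,k\}^n$, in which two vertices are adjacent when they differ in exactly one entry (see [HGDJ16, Section 6]). A *sub-grid* is a product of $n$ non-empty subsets of $\{1,\dots,k\}$. An AUSO of the grid is an acyclic orientation with exactly one sink in every sub-grid.

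Let $T^\pi$ now be the set of directions in which $\pi$ has at least one outgoing edge. A step of PI selects one outgoing edge in each of these directions, by any rule, and makes all the corresponding changes at once.

The following bound is proved for MDPs in [HGDJ16], with the help of a linear independence argument in a tensor product (Proposition 5 there).

**Theorem 2.** *For fixed $k\ge2$, Policy Iteration stops after at most $\big(\frac{k}{k-1}+o(1)\big)\cdot\frac{k^n}{n}$ steps on any AUSO of the grid $\{1,\dots,k\}^n$.*

*Proof.* Consider the sub-grids in which each direction is either fixed at one of its $k$ values or entirely free. Such a sub-grid through $\pi$ has sink $\pi$ exactly when its free directions avoid $T^\pi$. The count of Lemma 1 thus gives

$$\sum_\pi t^{\,n-|T^\pi|}=(k-1+t)^n.$$

The smallest sub-grid containing $\pi_i$ and $\pi_{i+1}$ is a cube of dimension $|T_i|$, which carries an AUSO with source $\pi_i$. As in Theorem 1, the iterates are therefore distinct and $\sum_{i<s}|T_i|<k^n$. Averaging as in (3) yields $s\cdot t^{\,n-k^n/s}\le(k-1+t)^n$ for all $t\ge1$.

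If $s\ge C\cdot\frac{k^n}{n}$ for infinitely many $n$, with $C>0$, then taking $n$-th roots gives $k\,t^{1-1/C}\le k-1+t$ for all $t\ge1$. Equality holds at $t=1$, so comparing derivatives gives $k\,(1-1/C)\le1$, that is, $C\le\frac{k}{k-1}$. □

## 4 Summary and perspectives

The $(2+o(1))\cdot\frac{2^n}{n}$ bound follows from one double count and one application of the inequality of means. The constant 2 is the reciprocal of the average fraction of outgoing directions at a vertex, as is the constant $\frac{k}{k-1}$ for grids.

Our proof does not improve the leading term. The pseudo-PI-sequences built in [HGDJ14, Theorem 2] satisfy both (1) and (2) and have length $(2+o(1))\cdot\frac{2^n}{n}$. A smaller constant would therefore require information about PI beyond these two relations.

## References

[Che52] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23(4):493–507, 1952.

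[GK07] B. Gärtner and V. Kaibel. Two new bounds for the Random-Edge simplex algorithm. *SIAM Journal on Discrete Mathematics*, 21(1):178–190, 2007. arXiv:math/0502025.

[HGDJ14] R. Hollanders, B. Gerencsér, J.-C. Delvenne, and R. M. Jungers. About upper bounds on the complexity of Policy Iteration. Manuscript; preliminary version presented at AofA 2014.

[HGDJ16] R. Hollanders, B. Gerencsér, J.-C. Delvenne, and R. M. Jungers. Improved bound on the worst case complexity of Policy Iteration. *Operations Research Letters*, 44(2):267–272, 2016. Statement numbers refer to arXiv:1410.7583.

[How60] R. A. Howard. *Dynamic Programming and Markov Processes.* MIT Press, 1960.

[Kal88] G. Kalai. A simple way to tell a simple polytope from its graph. *Journal of Combinatorial Theory, Series A*, 49(2):381–383, 1988.

[MS99] Y. Mansour and S. Singh. On the complexity of Policy Iteration. In *Proceedings of the 15th Conference on Uncertainty in Artificial Intelligence*, pages 401–408, 1999.

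[SS05] I. Schurr and T. Szabó. Jumping doesn't help in abstract cubes. In *Integer Programming and Combinatorial Optimization*, pages 225–235. Springer, 2005.

[WH88] K. Williamson Hoke. Completely unimodal numberings of a simple polytope. *Discrete Applied Mathematics*, 20:69–81, 1988.
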